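# Service Capacity under Adaptive Replication: Bounds That Match up to a Constant When Cancellation Is Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running several copies of a job and keeping the first to finish can raise the throughput of a multi-server system above the sum of its service rates. Joshi and Kaushal asked for the largest throughput attainable when replicas are launched adaptively. They gave upper bounds for two heterogeneous servers and for $K$ homogeneous servers. We bound this service capacity above and below, within a universal (but large) constant factor, for any number of heterogeneous servers. Copies have independent service times and cannot be killed or paused. Their distributions are arbitrary, provided a job replicated at all servers has finite mean duration. The upper bound holds for every cancellation delay. A work-conserving policy matches it when the delay is zero, and an idling policy matches it when the delay is at most that mean duration. For homogeneous servers and zero delay, we deduce that the earlier bound overestimates the capacity by a factor $\Theta(K/\log K)$ in the worst case. For a fixed distribution with finite mean and any fixed delay, it gives the exact limiting capacity per server as $K\to\infty$, provided idling is allowed.

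## I. Introduction

Servers in a shared cluster slow down unpredictably, so two runs of the same job may take very different times [2]. A common remedy is to start extra copies and cancel them once any copy completes. Because this cuts long runs short, it can also increase throughput. Joshi and Kaushal [1] posed the problem of finding the *service capacity*, the best throughput over all adaptive replication policies. Two effects limit it.

1. *Computing cost.* Every copy consumes server time, so throughput is at most the number of servers divided by the least expected server time per job. This is the $K$-server bound of [1].
2. *Blocking.* A slow copy keeps its server until its job departs. Rescuing that job takes a free server, and all servers may be held by slow copies at once. This event is rare, but it can last long, and its probability can grow exponentially with the number of jobs in service.

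This paper quantifies the second effect. When cancellation is fast, the two effects together determine the capacity up to a constant that depends on neither the number of servers nor their distributions.

### A. Related Work

**Replication and Throughput.** For homogeneous servers with new-worse-than-used service times, full replication is optimal [3]. Further comparisons of replication levels under aging assumptions appear in [4]–[6]. Stability results for particular redundancy disciplines are surveyed in [7], and [8] treats capacity allocation in fork-join systems with redundancy.

**Delayed Launch of Replicas.** Launch times in the absence of queueing are studied in [9]. The closest work to ours is [1]. It proposes the MaxRate and AdaRep heuristics and proves upper bounds for two heterogeneous servers and for $K$ homogeneous servers. It gives no approximation guarantee, and it leaves the case of three or more heterogeneous servers open. The loads created by threshold policies in two preemptive server pools are computed in [10]. Anselmi and Walton [11] establish stability conditions when a slow copy is killed and relaunched.

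**Restarts and Scheduling under Uncertainty.** The ratio of success probability to allotted time, which appears in our formula, governs optimal restarts [12]. Our policy borrows two devices from multiprocessor scheduling under uncertainty [13], [14]. It gives a job enough machines to succeed with constant probability, and it falls back on serving one job at a time. In those models a failed attempt releases its machine, so blocking does not arise.

**Main Differences from Previous Works.** We allow any number of heterogeneous servers, make no aging assumption, and bound all adaptive policies. To our knowledge, these are the first capacity bounds in this generality that match up to a constant. The constants are not optimized, and for small systems the bounds of [1] remain numerically sharper.

## II. Problem Formulation

We use the model of [1], in which $K$ servers draw identical jobs from a queue that never empties.

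### A. Job Service Times

A copy launched at server $a$ has a random *length* distributed as $X_a\sim F_a$, where $0<X_a<\infty$. All lengths are independent. A job departs when its first copy completes, and until then all of its copies keep running. If the job was replicated, each of its servers then spends a further time $\Delta\ge0$ on cancellation.

### B. Scheduling Policy

A policy may use a free server to start a new job or to replicate a job in service. It knows the distributions and the observed past, and it may randomize. It makes finitely many launches in bounded time. Departures are processed before simultaneous launches.

Let $\Pi$ be the class of all such policies. Let $\Pi_{n,r}\subset\Pi$ be the work-conserving policies, which never leave a server idle. Claim 1 of [1] asserts that idling does not help. We do not use that claim, and we keep the two classes apart.

We use two standard consequences of independence.

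- **(F1)** The length of a new copy is independent of all earlier lengths and decisions. In particular, if a rule designates, at launch, at most one copy per server, the designated lengths may be regarded as drawn independently in advance.
- **(F2)** Given the observed history up to a fixed time or a launch, the lengths of the running copies are independent, each conditioned to exceed its age.

### C. Performance Metrics

**Definition 1 (Throughput and Service Capacity).** Let $N(T)$ count departures up to time $T$. Set
$$R(\pi)=\limsup_{T\to\infty}\frac{\mathbb E N(T)}{T},\qquad R^*=\sup_{\pi\in\Pi}R(\pi),\qquad R^*_{n,r}=\sup_{\pi\in\Pi_{n,r}}R(\pi).$$

In [1], throughput is the almost sure limit of $N(T)/T$. By Fatou's lemma, a constant such limit is at most $R(\pi)$. The policies we construct are regenerative, so for them the two notions agree.

For homogeneous servers, a *plan* launches copies of one job at times $0=t_1\le\dots\le t_K\le\infty$. The job lasts $S=\min_k(t_k+X^{(k)})$, and its expected server time is
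$$\sum_{k=1}^K\mathbb E(S-t_k)^++\Delta\Big(\Pr(t_2<S)+\sum_{k=2}^K\Pr(t_k<S)\Big).$$
Let $C_K$ be the infimum of this cost over plans. Theorem 4 of [1] states that
$$R^*_{n,r}\le U:=K/C_K. \tag{1}$$

### D. Main Contributions and Organization

The following example shows what (1) misses.

**Example 1.** Let $K\ge4$, and let each length equal $1$ or $\tau=2^K/K$ with equal probability. Take $\Delta=0$. The plan $t_k=k-1$ costs at most $\sum_k k2^{1-k}+K\tau2^{-K}\le5$, so $U\ge K/5$.

Now start $m$ jobs with one copy each, and at time 1 give every free server to the unfinished jobs. All $K$ servers end up holding long copies with probability
$$\sum_{j=1}^m\binom mj2^{-m}2^{-(K-j)}=2^{-K}\,\frac{3^m-1}{2^m}.$$
The system then stalls for about $\tau$, at an expected cost of order $(3/2)^m/K$. This policy can therefore afford only $O(\log K)$ concurrent jobs. Theorem 3 shows that *every* policy has throughput $O(\log K)$ here.

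Section III states the main theorem. Section IV gives the policy, and Section V gives the upper bound. Section VI determines how tight (1) is.

### E. Notation

Write $\bar F_a=1-F_a$ and $Z=\min_aX_a$, and let $\bar G=\prod_a\bar F_a$ be the tail of $Z$. Throughout, we assume that
$$\mu:=\mathbb EZ<\infty.$$
Full replication has throughput at least $1/(\mu+\Delta)$. Subscripts such as $\le l$ and $>l$ denote sums or unions over levels, and $0^0=1$.

## III. Service Capacity up to a Constant Factor

The capacity is described by a static division of the servers among time scales.

**Definition 2 (Profile).** A profile has a base $\theta>0$, which sets the scales $\theta_i=2^i\theta$ for levels $i\ge0$. It also has nonnegative numbers $y_{a,i}$ and $m_i$, finitely many of them nonzero, such that
$$\sum_iy_{a,i}\le1,\qquad m_i\le\sum_ay_{a,i}F_a(\theta_i).$$
Its *rate* and *blocking time* are
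$$\lambda=\sum_i\frac{m_i}{\theta_i},\qquad B=\sum_{l\ge0}\theta_l\,e^{m_{\le l}}\prod_a\bar F_a(\theta_l)^{1-y_{a,>l}}.$$
Put $D=1/\lambda+B$, and let $\Psi$ be the supremum of $1/D$ over all profiles.

Here $y_{a,i}$ is the share of server $a$ given to level $i$, which completes about $m_i$ jobs per time $\theta_i$. In $B$, the product represents the chance that all servers not committed to slower levels hold long copies. The exponential counts the sets of jobs that could own those copies. For fixed $\theta$, minimizing $D$ is a convex program in $(y,m)$.

**Theorem 1 (Service Capacity of $K$ Heterogeneous Servers).** *Let $K$ and $F_1,\dots,F_K$ be arbitrary, with $\mu<\infty$. If $\Delta=0$, then*
$$\frac{\Psi}{800}\le R^*_{n,r}\le R^*\le2^{21}\,\Psi .$$
*For every $\Delta\ge0$,*
$$\frac{\Psi}{800(1+2\Delta/\mu)}\le R^*\le2^{21}\,\Psi .$$

Several levels are needed in general. If $X_a=a$ deterministically, any one level has rate at most 1. Taking $\theta=1$ and placing server $a$ at level $\lceil\log_2a\rceil$ gives $B=0$ and a rate of order $\log K$.

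**Claim 1.** *Every profile satisfies*
$$B\ge\int_\theta^\infty\bar G\ge\mu-\theta. \tag{2}$$
*A profile that uses only level 0 satisfies*
$$B\le2e^{m_0}\int_{\theta/2}^\infty\bar G. \tag{3}$$
*Moreover, $1/(8\mu)\le\Psi<\infty$.*

*Proof.* For (2) and (3), compare $\sum_l\theta_l\bar G(\theta_l)$ with the integral of the nonincreasing function $\bar G$. At $\theta=2\mu$, Markov's inequality gives $\sum_aF_a(\theta)\ge1-\bar G(\theta)\ge1/2$. So we may take $m_0=1/2$, and (3) gives $D\le8\mu$. Finally, any profile has $B\ge\mu/2$ if $\theta\le\mu/2$, and $\lambda\le2K/\mu$ otherwise. ∎

## IV. The MultiRep Replication Policy

Take $\Delta=0$ for now. If $\mu\le96D$, full replication already achieves $1/(96D)$. If $\mu>96D$, then (2) gives
$$B<\frac{\mu}{96},\qquad\theta\ge\mathbb E\min(Z,\theta)>\frac\mu2,\qquad\lambda\theta>48. \tag{4}$$

A profile is *integral* if all $y_{a,i}\in\{0,1\}$. It then defines disjoint *pools* $\mathcal S_i=\{a:y_{a,i}=1\}$.

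**Lemma 1 (Rounding).** *If a profile has $\mu>96D$, some integral profile has $D'\le4D$.*

The proof is in Appendix A.

Given an integral profile, put $b_i=\lfloor m_i/12\rfloor$. From $\mathcal S_i$, greedily form disjoint *bundles* of servers, each with $3\le\sum_aF_a(\theta_i)<4$. This yields more than $(m_i-3)/4$ bundles, hence at least $3b_i$. If a job is launched on all servers of a bundle, all these copies are longer than $\theta_i$ with probability at most $e^{-3}$. Bundles play the part of the upfront replication groups of [1].

**Definition 3 (MultiRep Policy).** At every moment one job is the *target*. It receives every free server until it departs. The policy runs in rounds $k=0,1,\dots,n-1$, and level $i$ is *active* in round $k$ if $2^i$ divides $k$. Each round has three steps.

1. **Clean up.** For each active level $i$ whose jobs hold more than $b_i$ bundles, make those jobs the target one at a time until all have departed.
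2. **Launch.** Admit $b_i$ new jobs to each active level $i$. Give each job of that level, old or new, one more bundle from $\mathcal S_i$.
3. **Fill.** Make new jobs, called *fillers*, the target one at a time. Stop at the first filler departure that is at least $\theta$ after the launch step.

After round $n-1$, clean up all levels unconditionally and start again.

The launch step takes place between targets, so every server outside a held bundle is free. Level $i$ holds at most $b_i$ bundles just before it. Afterwards the level has at most $2b_i$ jobs and $3b_i$ bundles. Thus the policy is feasible, and it belongs to $\Pi_{n,r}$.

**Theorem 2 (Throughput of MultiRep).** *Let $\Delta=0$. For an integral profile with $\mu>96D$ and a suitable $n$, MultiRep has throughput at least $1/(200D)$.*

The proof is in Appendix B. Its main point is that older jobs hold more bundles, so only $e^{O(b_i)}$ different sets of level-$i$ jobs can be present in a given round.

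*Proof of the lower bounds in Theorem 1.* Let $\Delta=0$ and take any profile. Lemma 1 and Theorem 2 give throughput at least $1/(800D)$. Whenever one of their hypotheses fails, full replication does at least as well.

Now let $\Delta>0$ and $\kappa=1+2\Delta/\mu$. If $\theta<\mu/2$, then $D>\mu/2$ by (2), and full replication achieves $1/(2\kappa D)$. Otherwise $\kappa\theta_l\ge\theta_l+\Delta$ for all $l$. The same $(y,m)$ with base $\kappa\theta$ is then a profile for the lengths $X_a+\Delta$, with value $D'\le\kappa D$.

The real system can emulate the zero-delay system with these lengths. It withholds a job's servers for time $\Delta$ after the job completes. Any copy of that job launched by the emulated policy during this time cannot finish first, so it is replaced by idling. The throughput is at least $1/(800\kappa D)$. ∎

## V. Upper Bound on the Service Capacity

A cancellation window is a form of forced idling. It therefore suffices to bound $R^*$ when $\Delta=0$.

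Fix a policy, a time $t$, and a residue class $\mathcal L\subset\mathbb Z$ modulo 6. Number the copies in order of launch. Copy $c$ has launch time $s_c$ and length $\xi_c$, which is defined even if the copy is canceled. Call it *due* if $s_c+\xi_c\le t$. Call it *key* if it is the first due copy of its job.

The windows $V_l=(t-2^{l+2},\,t-2^l)$, $l\in\mathcal L$, are disjoint. Relative to a copy $c$ with $s_c\in V_l$, we use the following terms.

- A copy is *old* if it was launched by time $t-2^{l+2}$, and *young* otherwise.
- A job is *settled* if it owns a due copy among $1,\dots,c$. All other jobs, including future ones, are *unsettled*.
- $\mathcal O_c$ is the set of servers running old copies of unsettled jobs when $c$ is launched.
- $\eta_c$ is the number of jobs then in service whose key copy is young and precedes $c$.

**Lemma 2 (Blocking Inequality).** *Let $\Delta=0$. For every policy in $\Pi$ and every $t$,*
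$$\mathbb E\sum_{l\in\mathcal L}\ \sum_{c\text{ key},\ s_c\in V_l}2^{\eta_c}\prod_{a\notin\mathcal O_c}\bar F_a(2^{l+2})\le1 .$$

The expected term for $c$ is a lower bound on the probability that $c$ is the last key copy, and these events are disjoint. The factor $2^{\eta_c}$ arises because each of $\eta_c$ jobs can either finish or take part in the blocking. Appendix C proves the lemma.

Appendix D deduces the upper bound in Theorem 1. It reads a profile off the sample path at each instant, and it uses Lemma 2 to control the blocking times of these profiles on average.

## VI. Tightness of the Bound for Homogeneous Servers

**Theorem 3 (Worst-Case Gap).** *Consider $K\ge4$ homogeneous servers with $\Delta=0$. Every distribution with $\mu<\infty$ satisfies*
$$U\le8000\,\frac{K}{\ln K}\,R^*_{n,r}.$$
*The distribution of Example 1 has $U\ge K/5$ and $R^*\le2^{21}(1+\ln2K)$. Hence the worst-case ratio of $U$ to either capacity is $\Theta(K/\log K)$.*

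The distribution in Example 1 depends on $K$. For a fixed distribution with finite mean, blocking becomes negligible.

**Theorem 4 (Many-Server Limit).** *Consider homogeneous servers with a fixed distribution, $\mathbb EX<\infty$, and a fixed $\Delta\ge0$. Let $C_\infty=\lim_KC_K$. The capacity with idling allowed satisfies $R^*\le U$ and*
$$\lim_{K\to\infty}R^*/K=1/C_\infty\in(0,\infty].$$

The proofs are in Appendices E and F.

## VII. Concluding Remarks

Server time per job does not by itself determine how much throughput replication can deliver. A scheduler must also limit the number of jobs that could jointly occupy the system. With fast cancellation, these two constraints determine the capacity of heterogeneous servers up to a constant, and MultiRep attains it up to a constant.

Reducing the constants is the first open problem. Another is a constant-factor formula for $\Delta\gg\mu$, where our bounds separate. Correlated copies, such as those of jobs with a shared random size, would need a different argument.

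## Appendix

### A. Proof of Lemma 1

Decreasing $y$ does not increase $B$, so assume $m_i=\sum_ay_{a,i}F_a(\theta_i)$. Let $l_a$ be the first level with $\bar F_a(\theta_{l_a})\le1/e$. Independently, each server $a$ draws level $i$ with probability $y_{a,i}/2$ and joins pool $\min(i,l_a)$. With the remaining probability it joins no pool. Set $m_i'=\sum_{a\in\mathcal S_i}F_a(\theta_i)$.

Term $l$ of $B'$ is $\theta_l\prod_a\phi_a$, with independent factors
$$\phi_a=\begin{cases}\bar F_a(\theta_l)e^{F_a(\theta_i)}&\text{if }a\in\mathcal S_i,\ i\le l,\\ 1&\text{if }a\in\mathcal S_{>l},\\ \bar F_a(\theta_l)&\text{otherwise.}\end{cases}$$
If $\bar F_a(\theta_l)=0$, then $l\ge l_a$ and $\phi_a=0$. Otherwise write $\bar F_a(\theta_l)=e^{-H}$, and recall that $e^x\le1+2x$ on $[0,1]$.

- A draw $i\le l$ gives $e^H\phi_a\le1+2F_a(\theta_i)$.
- A draw $i>l$ with $l<l_a$ gives $e^H\phi_a=e^H\le1+2H$, since $H<1$.
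- A draw $i>l$ with $l\ge l_a$ gives $e^H\phi_a\le e\le1+2H$, since $H\ge1$.

Hence
$$\mathbb E\phi_a\le\exp\Big(\sum_{i\le l}y_{a,i}F_a(\theta_i)-(1-y_{a,>l})H\Big),$$
and so $\mathbb EB'\le B$.

For $i>l_a$ we have $F_a(\theta_{l_a})/\theta_{l_a}\ge2(1-1/e)/\theta_i\ge F_a(\theta_i)/\theta_i$. Thus $\mathbb E\lambda'\ge\lambda/2$. Also, $\lambda'$ is a sum of independent terms in $[0,1/\theta]$, so its variance is at most $\mathbb E\lambda'/\theta$. Chebyshev's inequality and (4) give $\Pr(\lambda'<\lambda/4)\le8/(\lambda\theta)<1/6$. Since $\Pr(B'>2B)\le1/2$, some outcome has $D'\le4D$. ∎

### B. Proof of Theorem 2

By (4),
$$\tilde\lambda:=\sum_ib_i/\theta_i\ge\lambda/12-2/\theta\ge\lambda/24 .$$
Label each level job by its level, its round of admission and its position in that batch. At a given step of a given round, a job admitted at the $g$-th most recent launch of its level has *weight* $g$. If still present, it holds exactly $g$ bundles. Level $i$ has at most $b_i$ labels of each weight. Write $w(A)$ for the total weight of a set $A$ of labels.

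*Step 1: clean-ups are rare.* Consider a round in which level $i$ is active. Every bundle held by that level was launched at least $2^i$ rounds earlier, hence at least time $\theta_i$ earlier. By (F1), all jobs in a fixed set $A$ are present with probability at most $e^{-3w(A)}$. A clean-up therefore has probability at most
$$\sum_{A:\,w(A)>b_i}e^{-3w(A)}\le e^{-b_i}\prod_{g\ge1}(1+e^{-2g})^{b_i}\le e^{-0.8b_i}.$$
The expected number of targets it creates is at most $2b_ie^{-0.8b_i}\le1$.

*Step 2: the duration of a target.* Label each potential target by its round and role. It is either the $p$-th clean-up target of level $i$, with $p\le2b_i$, or the $f$-th filler. Fix one label, and let $\delta$ be its time as target, with $\delta=0$ if the label is unused. We claim that
$$\Pr(\delta>2v)\le e^{m_{\le l}}\prod_{a\notin\mathcal S_{>l}}\bar F_a(\theta_l)\qquad\text{for }\theta_l\le v<\theta_{l+1}. \tag{5}$$

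Suppose $\delta>2v$, and inspect the system at time $v$ after the target is chosen. Let $A$ be the set of jobs of levels at most $l$ that are present. Each server outside $\mathcal S_{>l}$ runs one of two kinds of copy.

- A bundle copy of a job in $A$. It has already run for at least $v$.
- A copy given to the target. It will run for more than a further $v$.

In both cases the length exceeds $v$.

For a fixed $A$, designate on each server the first copy of either kind. On the event just described, the running copy is the designated one, because none of the jobs involved has departed. By (F1), this event has probability at most $\prod_{a\notin\mathcal S_{>l}}\bar F_a(v)$.

The level-$i$ part of $A$ has weight at most $3b_i$. The number of possible such parts is at most
$$\sum_{A'}2^{3b_i-w(A')}\le8^{b_i}\prod_{g\ge1}(1+2^{-g})^{b_i}\le(8e)^{b_i}\le e^{m_i},$$
where $A'$ ranges over sets of level-$i$ labels. A union bound proves (5). Integrating over $v\ge\theta$ gives
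$$\mathbb E(\delta-2\theta)^+\le2B. \tag{6}$$

*Step 3: the fill step.* Draw in advance the length of each filler on every server. Let $Z_f$ be the minimum of these lengths for filler $f$. A filler that is used lasts at least $Z_f$. So filler $f$ is used only on the event $\{Z_1+\dots+Z_{f-1}<\theta\}$.

No copy designated in Step 2 belongs to an earlier filler. Hence (6) also holds conditionally on this event. Wald's identity, applied to the variables $\min(Z_f,\theta)$, and (4) give
$$\sum_f\Pr(Z_1+\dots+Z_{f-1}<\theta)\le\frac{2\theta}{\mathbb E\min(Z,\theta)}\le\frac{4\theta}\mu .$$
The fill step lasts at most $3\theta+\sum_f(\delta_f-2\theta)^+$. Its mean is therefore at most $3\theta+8B\theta/\mu\le4\theta$.

*Step 4: throughput.* Take $n$ to be a large power of two. By Step 1 and (6), one activation of level $i$ spends expected time at most $2\theta+4b_iB$ on clean-up. The final clean-up takes expected time at most $\sum_i2b_i(2\theta+2B)$, which does not depend on $n$.

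A cycle thus has expected length at most $n(8\theta+4B\theta\tilde\lambda)+O(1)$, and it completes at least $n\theta\tilde\lambda$ jobs. The cycles are i.i.d. By the renewal-reward theorem, the time per job is at most $8/\tilde\lambda+4B+O(1/n)\le192D+O(1/n)$. ∎

### C. Proof of Lemma 2

Consider a copy $c$ with $s_c\in V_l$. For a set $\mathcal A$ of servers, write $q(\mathcal A)=\prod_{a\in\mathcal A}\bar F_a(2^{l+2})$. Let $\mathcal U_c$ be the set of servers held by unsettled jobs just after $c$ is launched.

First condition on $\xi_1,\dots,\xi_c$ and on the randomization of the policy. On each server outside $\mathcal U_c$, designate the first copy after $c$ that belongs to an unsettled job. By (F1), with probability at least $q(\mathcal U_c^{\mathsf c})$ all designated copies are longer than $2^{l+2}$. None of them is then due.

On this event no unsettled job departs by $t$. Indeed, before the first such departure no server held by an unsettled job is released. So the copy that completes first is either designated or among $1,\dots,c$, and neither kind is due. The same reasoning shows that no copy of an unsettled job is due. Later copies of settled jobs are not key. Thus, if $c$ is key, it is the last key copy. At most one copy is the last, so
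$$\mathbb E\sum_{l\in\mathcal L}\ \sum_{c\text{ key},\ s_c\in V_l}q(\mathcal U_c^{\mathsf c})\le1. \tag{7}$$

Now condition only on the observed history up to the launch of $c$. We compare
$$\mathbb 1\{c\text{ key}\}\,q(\mathcal U_c^{\mathsf c})\qquad\text{with}\qquad\mathbb 1\{c\text{ key}\}\,2^{\eta_c}q(\mathcal O_c^{\mathsf c}).$$
Both are products of a factor for the free servers and one factor for each job in service. By (F2) the job factors are independent. The factors for the free servers and for the job of $c$ are the same in the two products.

Take another job in service. Let $q_o$ and $q_y$ be the values of $q$ on the servers running its old and its young copies. Let $\alpha$ and $\beta$ be the conditional probabilities that none of these old copies, and none of these young copies, is due. The job's factors are as follows.

| Case | Probability | First product | Second product |
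|---|---|---|---|
| an old copy is due | $1-\alpha$ | $q_oq_y$ | $q_oq_y$ |
| a young copy is due, and no old one | $\alpha(1-\beta)$ | $q_oq_y$ | $2q_oq_y$ |
| no copy is due | $\alpha\beta$ | $1$ | $q_y$ |

A young copy longer than $2^{l+2}$ is not due, and conditioning on its survival only makes such a length more likely. So $\beta\ge q_y$. The mean of the first factor minus the mean of the second is
$$\alpha\big[\beta(1-q_y)-(1-\beta)q_oq_y\big]\ge\alpha(\beta-q_y)\ge0 .$$
Multiplying over jobs and using (7) proves the lemma. ∎

### D. Proof of the Upper Bound in Theorem 1

Fix a policy in $\Pi$ with $\Delta=0$, and let $d_j$ be the departure time of job $j$.

*Step 1: classes of jobs.* Among the copies of job $j$ that run for at least half their length, choose a longest one and call it the *witness*. One exists, since the copy that completes qualifies. The job has *class* $i\in\mathbb Z$ if its witness has length in $(2^{i-1},2^i]$. Let $W_j$ be the time interval during which the witness has age in $[2^{i-4},2^{i-3})$.

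Let $n_i(s)$ count the class-$i$ jobs with $s\in W_j$. Then $\sum_in_i(s)\le K$, and
$$N(T)\le16\int_0^T\sum_i2^{-i}n_i(s)\,ds. \tag{8}$$

Let $\mathcal S_i(s)$ be the set of servers whose copy at time $s$ has age in $[2^{i-4},2^{i-3})$ and is still running at time $s+2^{i-3}$. These sets are disjoint. Put $\sigma_i(s)=\sum_{a\in\mathcal S_i(s)}F_a(2^i)$.

A class-$i$ witness runs for more than $2^{i-2}$. Hence $n_i(s)$ is at most the number of copies on $\mathcal S_i(s)$ of length at most $2^i$. Condition on the history up to $s+2^{i-3}$, which determines $\mathcal S_i(s)$. By (F2), that number is a sum of independent indicators with total mean at most $\sigma_i(s)$. The conditional mean of $e^{n_i(s)}$ is thus at most $e^{(e-1)\sigma_i(s)}$. Since $x^+\le e^x$,
$$\mathbb E\big(n_i(s)-3\sigma_i(s)\big)^+\le1. \tag{9}$$

*Step 2: applying Lemma 2.* Fix a residue class $\mathcal L$. From here on, the indices $i,l,h,l_0,L$ range over $\mathcal L$. Define
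$$\nu_l(s)=\sum_{i\le l}2^{-i}n_i(s),\qquad M_l(s)=\sum_{i\le l}n_i(s),\qquad P_l(s)=\prod_{a\notin\mathcal S_{>l}(s)}\bar F_a(2^{l+2}).$$
For a cutoff $L$, let $\Gamma(s)=\sum_{l\le L}2^l\nu_l(s)e^{M_l(s)/3}P_l(s)$. We show that
$$\mathbb E\int_0^T\Gamma(s)\,ds\le T+2^{L+1}. \tag{10}$$

Fix $t$ and $l$, and let $I=[t-2^{l+1},t-2^l)$. Let $\mathcal J$ be the set of jobs of classes $i\le l$ for which $W_j$ meets $I$.

For $j\in\mathcal J$, the witness is launched before $t-2^l$ and is due. So $j$ has a key copy $c(j)$, launched no later than the witness. We claim that $s_{c(j)}\in V_l$. If not, then $s_{c(j)}\le t-2^{l+2}$. As $d_j>t-2^{l+1}$, the key copy runs for a time $u>2^{l+1}$. Being due, it has length at most $u+(t-d_j)<2u$. It therefore runs for at least half its length and is longer than the witness, a contradiction.

Next, let $s\in I$ and $i\ge l+6$. A copy counted in $\mathcal S_i(s)$ was launched before $t-2^{l+2}$ and is still running after $t$. It is old, and its job has no due copy. Hence $\mathcal S_{>l}(s)\subseteq\mathcal O_{c(j)}$, and
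$$\prod_{a\notin\mathcal O_{c(j)}}\bar F_a(2^{l+2})\ge\sup_{s\in I}P_l(s)\qquad(j\in\mathcal J). \tag{11}$$

Call a nonempty $Q\subseteq\mathcal J$ a *clique* if the intervals $[s_{c(j)},d_j)$, $j\in Q$, share a point. Let $j$ be the member whose key copy comes last. Every other member is counted in $\eta_{c(j)}$. So there are at most $\sum_{j\in\mathcal J}2^{\eta_{c(j)}}$ cliques.

The number of cliques also equals $\sum_j\sum_{Q\ni j}1/|Q|$. For $s\in W_j\cap I$, the $M=M_l(s)$ jobs counted at $s$ form a clique containing $j$. Summing over its subsets that contain $j$ gives
$$\sum_{Q\ni j}\frac1{|Q|}\ge\frac{2^M-1}M=\int_1^2x^{M-1}dx\ge\Big(\frac32\Big)^{M-1}\ge\frac23e^{M/3}.$$
Integrate this over $s\in W_j\cap I$, divide by $|W_j|=2^{i-4}$, where $i$ is the class of $j$, and sum over $j$. Discarding a factor $32/3$, we obtain
$$\sum_{j\in\mathcal J}2^{\eta_{c(j)}}\ge\int_I\nu_l(s)e^{M_l(s)/3}ds .$$

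Together with (11), Lemma 2 now yields
$$\mathbb E\sum_{l\le L}\int_{t-2^{l+1}}^{t-2^l}\nu_l(s)e^{M_l(s)/3}P_l(s)\,ds\le1 .$$
Integrating over $t\in[0,T+2^{L+1}]$ proves (10).

*Step 3: extreme classes.* Let $l_0$ be the largest index with $2^{l_0+3}\le\mu$, so that $2^{-l_0}<512/\mu$. The series $\sum_{l\ge l_0}2^{l+8}\bar G(2^{l+2})$ converges, and its sum is at least $\int_{\mu/2}^\infty\bar G\ge\mu/2$. Choose $L$, independently of $T$, so large that
$$\sum_{l_0\le l\le L}2^l\bar G(2^{l+2})\ge\frac{\mu}{2^{10}},\qquad \frac K{2^L}\le\frac1\mu,\qquad2^8e^K\sum_{l>L}2^l\bar G(2^{l+2})\le\frac1{2\Psi}.$$
Since $P_l\ge\bar G(2^{l+2})$, the first condition gives $\nu_{l_0}\le2^{10}\Gamma/\mu$. The second gives $\sum_{i>L}2^{-i}n_i\le1/\mu$.

Suppressing $s$, put $m_i=\min(n_i/3,\sigma_i)$ and $\Lambda=\sum_{l_0<i\le L}2^{-i}m_i$. Then
$$\sum_i2^{-i}n_i\le\frac{2^{10}\Gamma+1}{\mu}+\sum_{i>l_0}2^{-i}(n_i-3\sigma_i)^++3\Lambda. \tag{12}$$

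*Step 4: a profile at each instant.* Suppose $\Lambda>0$. Let $h$ be the least index with $\sum_{l_0<i\le h}2^{-i}m_i\ge\Lambda/2$. Then $\sum_{h\le i\le L}2^{-i}m_i\ge\Lambda/2$, and $\nu_l\ge\Lambda/2$ for all $l\ge h$.

Form the profile with base $2^{h+2}$ that assigns the pool $\mathcal S_i(s)$ and the number $m_i$ to the scale $2^{i+2}$, for $h\le i\le L$. It is feasible because $m_i\le\sigma_i$. Its rate is at least $\Lambda/8$.

Group the terms of its blocking time into the blocks of scales $[2^{l+2},2^{l+8})$, $l\ge h$. The scales in one block sum to less than $2^{l+8}$. For $l\le L$, the exponential in each term is at most $e^{M_l/3}$ and the product is at most $P_l$. For $l>L$, they are at most $e^K$ and $\bar G(2^{l+2})$. Hence
$$B\le2^8\sum_{h\le l\le L}2^le^{M_l/3}P_l+\frac1{2\Psi}\le\frac{2^9\Gamma}\Lambda+\frac1{2\Psi}.$$
The definition of $\Psi$ gives $1/\Psi\le8/\Lambda+B$. Therefore $\Lambda\le2\Psi(8+2^9\Gamma)$, which also holds when $\Lambda=0$.

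Insert this in (12), and use (9), (10) and $1/\mu\le8\Psi$:
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_{i\in\mathcal L}2^{-i}n_i(s)\,ds\le\frac{1537}\mu+3120\,\Psi\le2^{14}\Psi .$$
Summing over the six residue classes in (8) gives $R(\pi)\le96\cdot2^{14}\Psi\le2^{21}\Psi$. ∎

### E. Proof of Theorem 3

Write $C=C_K$. For any plan, let $k(u)$ count the launch times not exceeding $u$. Its cost is
$$\int_0^\infty k(u)\Pr(S>u)\,du\ge\int_0^\infty k(u)\bar F(u)^{k(u)}du .$$
The function $k\mapsto k\bar F(u)^k$ is log-concave, so its minimum on $[1,K]$ is at an endpoint. Thus $C\ge\int\varphi$, where $\varphi=\min(\bar F,K\bar F^K)$.

Since $\varphi$ is nonincreasing, $\varphi(u)\le1/2$ for $u\ge2C$. For such $u$ we have $\varphi(u)=K\bar G(u)$, because $\bar F\le1/2$ implies $K\bar F^K\le\bar F$. Consequently
$$\bar G(2C)\le\frac1K,\qquad\int_{2C}^\infty\bar G\le\frac CK .$$
Put all servers at level 0 with $\theta=4C$. We have $KF(\theta)\ge K(1-K^{-1/K})\ge\frac12\ln K$, so we may take $m_0=\frac12\ln K$. By (3), $D\le8C/\ln K+2C/\sqrt K\le10C/\ln K$. Theorem 1 gives the first assertion.

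For Example 1, take any profile, and note that $K/\tau\le1$. If $\theta\ge\tau$, then $\lambda\le1$ and $D\ge1$. Otherwise choose $l$ with $\tau/2\le\theta_l<\tau$, and set $m=m_{\le l}$. Levels with $\theta_i<1$ have $m_i=0$, so
$$\lambda\le m+K/\tau\le m+1,\qquad B\ge\frac\tau2\,e^m2^{-K}=\frac{e^m}{2K}.$$
If $m\ge\ln2K$, then $B\ge1$. If not, then $\lambda\le1+\ln2K$. Hence $\Psi\le1+\ln2K$, and Theorem 1 completes the proof. ∎

### F. Proof of Theorem 4

*Upper bound.* We repeat the accounting of [1], allowing idling. Fix the randomization and the lengths of all jobs other than $j$. Then the admission time of $j$ is fixed, and until it departs its copies follow a fixed plan. Its conditional expected server time is at least $C_K$.

Let $A$ count those of the first $n$ jobs that are admitted by time $T$. For any $x>0$, their servers are all released by time $T+x+\Delta+\sum_{j\le A}(X_j^{(1)}-x)^+$. Therefore
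$$\big(C_K-K\,\mathbb E(X-x)^+\big)\,\mathbb EA\le K(T+x+\Delta).$$
Letting $n$, $T$ and $x$ tend to infinity in this order gives $R^*\le K/C_K\le K/C_\infty$.

*Lower bound.* Fix a plan with $r\ge2$ finite launch times and cost $C$. Such costs come arbitrarily close to $C_\infty$, since adding a second copy at time $u$ to a one-copy plan costs at most $\mathbb E(X-u)^++2\Delta\bar F(u)$. Also $\mathbb ES^2<\infty$, because $S\le t_2+\min(X^{(1)},X^{(2)})$ and $\mathbb E\min(X^{(1)},X^{(2)})^2\le(\mathbb EX)^2$.

Fix $\epsilon\in(0,1)$. In a reference system with infinitely many servers, let jobs arrive as a Poisson process of rate $\rho=(1-\epsilon)K/C$ and follow the plan. The real policy issues the same launch requests according to a virtual clock, and it skips the requests of departed jobs. The clock runs at unit speed, except that it stops while a request waits for a server.

Give corresponding copies the same lengths. Real ages are at least virtual ages, so in virtual time each job departs no later than in the reference system. Each job thus occupies no more servers than it does there, cancellation included.

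Consider one request. It waits only if other jobs occupy at least $K-r$ servers in the reference system. Seen from the requesting job, the other arrivals are still Poisson. Their occupancy is compound Poisson, with jumps at most $r$ and mean at most $(1-\epsilon)K$. By a Chernoff bound, the request waits with probability at most $e^{-\gamma K}$, for some $\gamma>0$ and all large $K$.

A wait longer than $v+\Delta$ requires all servers to run copies for time $v$ without a departure. Then at least $K/r-1\ge K/(2r)$ other jobs, each with a first copy longer than $v$, are present in the reference system at the time of the request. The number of such jobs is Poisson, with mean at most
$$\rho\,\mathbb E\big[S\,\mathbb 1\{X^{(1)}>v\}\big]\le\rho\sqrt{\mathbb ES^2\,\mathbb EX/v}.$$
A Poisson variable of mean $x$ is at least $k$ with probability at most $(ex/k)^k$. So for some $v_0$ independent of $K$, and all $v\ge v_0$, such a wait has probability at most $(v_0/v)^{K/(4r)}$. The expected wait per request is at most
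$$(2v_0+\Delta)e^{-\gamma K}+\int_{2v_0}^\infty(v_0/v)^{K/(4r)}dv=o(1/K).$$

Requests occur at rate at most $r\rho=O(K)$ in virtual time. The clock is therefore stopped for expected time $o(1)$ per unit of virtual time. Both systems regenerate when the reference system empties, so the throughput is $\rho/(1+o(1))$. Letting $\epsilon\to0$ and $C\to C_\infty$ finishes the proof. ∎
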